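\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Which Discount Functions Guarantee a Markov Equilibrium for Time-Inconsistent McKean--Vlasov Problems with Interaction through the Mean}
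\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closed-loop equilibria of Mei and Zhu are feedbacks of the individual state, built for one initial law. We ask when the equilibria from all initial laws can be assembled into a Markov equilibrium, in which the current law determines the future. We answer this for smooth, positive, non-increasing discount functions in the following model: additive Brownian noise, a finite horizon, quadratic control cost, and state costs that are linear with bounded smooth coefficients depending on the population mean. All monotone interactions have a Markov equilibrium. All cooperative interactions, which in dimension one means all interactions, have one if and only if a Volterra kernel of the discount function is nonnegative and non-increasing. Hyperbolic discounting passes this test, while some log-convex discount functions fail it. In dimension at least two, all potential interactions have one if and only if the discounting is exponential, and for every discount function some interaction has none. The same classification holds when public randomization is allowed. In particular, a smooth time-consistent mean-field game need not have any decoupling field.
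\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a $d$-dimensional Brownian motion $W$. A typical member of a large population steers the state
\begin{equation}\label{sde}
dX(s)=u(s,X(s))\,ds+dW(s).
\end{equation}
Given the curve $\mu$ of population laws and a discount function $h$, she values at time $\tau$ the future after time $t\ge\tau$ by the expectation of
\begin{equation}\label{cost}
\int_t^Th(s-\tau)\Big(\tfrac12|u(s,X(s))|^2+f(s,X(s),\mu(s))\Big)ds+h(T-\tau)g(X(T),\mu(T)).
\end{equation}
For exponential $h$ this is a mean-field game \cite{LL}. For other $h$ the problem is time-inconsistent, and optimal strategies are replaced by the locally optimal ones given by Yong's equilibrium Hamilton--Jacobi--Bellman (HJB) equation \cite{Yong}. Mei and Zhu \cite{MZ} coupled that equation with the McKean--Vlasov dynamics. Under regularity assumptions they proved that equilibria exist on every horizon, and they proved uniqueness under smallness or strong dissipativity. Recent existence results for such games are in \cite{BWYZ,WZ}.

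A strategy in \cite{MZ} closes the loop in the individual state only. Its dependence on the law is absorbed in the time variable \cite[Remark 2.1]{MZ}, so each initial law has its own strategy. Since the tail of an equilibrium is an equilibrium \cite[Proposition 4.2]{MZ}, one may hope to combine these strategies into a single rule $\mathbf u(t,x,\rho)$. This is immediate when equilibria are unique. Otherwise a selection is needed, and the difficulty is that replacing the tail of an equilibrium changes the incentives at earlier times.

The question matters for two reasons. First, Bayraktar and Wang \cite{BW} showed, in a discrete model, that an equilibrium tied to one initial law approximates the $N$-player game only in a precommitment sense. They introduced equilibria in feedback of the law to repair this, and proved their existence in an example. Second, a rule $\mathbf u(t,x,\rho)$ is what a solution of the master equation provides \cite{CDLL}. The lack of a master equation theory under time-inconsistency is pointed out in \cite{PR}.

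For time-consistent games, such a rule is known to come from three structures: monotonicity \cite{LL,CDLL}, an order \cite{DFFN,MoZ}, or a potential \cite{BC}. Selection for games with interaction through the mean is studied in \cite{DF,CD}. Entropy solutions need not select equilibria \cite{GM}, and general games have been treated with set-valued solutions \cite{IZ,AM}. In discrete-time economic models, Markov equilibria are known to fail to exist \cite{PY,Santos}. For a single time-inconsistent controller with degenerate noise, L\"u, Ma and Wang \cite{LMW} showed that continuous equilibria may not exist, and characterized multiplicative discounting by the existence of a unique continuous equilibrium. We do not know of an earlier mean-field game of non-degenerate diffusions, without common noise, in which every Markov selection is ruled out, including discontinuous and randomized ones.

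In this paper we take $f$ and $g$ linear in $x$, with bounded smooth coefficients that depend on the mean of the population. For each of the three structures we find all the discount functions for which a Markov equilibrium is guaranteed (Theorem \ref{main}). The answers are different. Monotonicity works for every $h$. The cooperative order works exactly when an operator in the time variable, built from $h$, has a maximum principle; this includes hyperbolic discounting. In dimension $d\ge2$, a potential works only for exponential $h$, and with no structure no $h$ works.

Whenever the guarantee fails, we give two counterexamples. In the first, no Markov equilibrium exists even with public randomization: populations with different pasts are forced to reach the same law and then to separate. The second is an open set of interactions with no Borel rule $\mathbf u$ for pure equilibria, even if the rule has to be followed only at almost every time.

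The rest of the paper goes as follows. Section \ref{sec-model} describes the model and reduces it to an equation for the mean. Section \ref{sec-markov} states the main theorem and proves the existence part. Section \ref{sec-non} constructs the cooperative and potential counterexamples. Section \ref{sec-mfg} gives a counterexample that covers time-consistent games and finishes the proof. Section \ref{sec-end} has some closing remarks.

\subsection{Notations and Preliminaries}

We write $\mathscr P_2$ for the probability measures on $\R^d$ with finite second moment, $\bar\rho$ for the mean of $\rho\in\mathscr P_2$, and $\cN(m,\Sigma)$ for a Gaussian law. Inequalities between vectors are componentwise.

A \emph{discount function} is a function $h\in C^\infty([0,T])$ with $h(0)=1$, $h>0$ and $h'\le0$. Put $\lambda=-h'(0)$ and define the \emph{kernel} $\kappa$ of $h$ by
\begin{equation}\label{kernel}
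h'(t)+\lambda h(t)=\int_0^t\kappa(s)h(t-s)\,ds,\qquad 0\le t\le T.
\end{equation}
Differentiation turns \eqref{kernel} into the Volterra equation $h''+\lambda h'=\kappa+\kappa*h'$. Hence $\kappa$ exists, is unique and smooth, and depends continuously in the uniform norm on $h\in C^2$. It vanishes identically if and only if $h$ is exponential. The kernel is the continuous-time form of the altruism weights of S\'aez-Mart\'i and Weibull \cite{SW}: $\kappa(s)$ is the weight that a decision maker gives to the total welfare of her self $s$ time units later.

For a curve $m$ we set
\begin{equation}\label{operator}
\cJ m(t)=\kappa(T-t)m(T)-\int_t^T\kappa'(s-t)m(s)\,ds,\qquad
\cD m=\ddot m-\lambda\dot m-\kappa(0)m+\cJ m.
\end{equation}
Note that $\cJ1=\kappa(0)$.

Finally, we fix a smooth odd function $\psi:\R\to\R$ with $0\le\psi'\le1$, such that $\psi(\xi)=\xi$ on $[-1,1]$ and $\psi$ is constant on $[3,\infty)$. We put $a(\xi)=\xi-\psi(\xi)$.

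\section{Time-inconsistent Control with Interaction through the Mean}\label{sec-model}

An \emph{interaction} is a pair of smooth maps $F:[0,T]\times\R^d\to\R^d$ and $G:\R^d\to\R^d$ whose space derivatives of each positive order are bounded. It is \emph{bounded} if $F$ and $G$ are bounded too. Bounded interactions carry the topology of uniform convergence of $F$, $G$ and their first space derivatives.

\begin{assumption}
In \eqref{cost}, $h$ is a discount function, $f(t,x,\rho)=x\cdot F(t,\bar\rho)$ and $g(x,\rho)=x\cdot G(\bar\rho)$, where $(F,G)$ is an interaction.
\end{assumption}

This assumption is in force throughout. Unbounded interactions appear only as a step in one construction.

As in the weak equilibria of \cite{Lacker}, we allow the population to observe a \emph{public signal}. This is a filtration $(\cG_t)$, satisfying the usual conditions, that is independent of $W$ and of the initial state. A \emph{strategy} is a $(\cG_t)$-progressive random field $u(t,x)\in\R^d$ such that $|u(t,0)|$ and the Lipschitz constant of $u(t,\cdot)$ are bounded by a deterministic constant. Let $X^{t,x}$ be the solution of \eqref{sde} that starts from $x$ at time $t$.

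\begin{definition}\label{def-eq}
Let $(t_0,\gamma)\in[0,T]\times\mathscr P_2$. Given a strategy $u$, let $X$ solve \eqref{sde} with $X(t_0)\sim\gamma$, and let $\mu(s)$ be the conditional law of $X(s)$ given $\cG_s$. Let $\Theta(\tau;t,x)$ be the conditional expectation, given $\cG_t$, of \eqref{cost} along $X^{t,x}$. The pair $(\mu,u)$ is an \emph{equilibrium from} $(t_0,\gamma)$ if, for each $t\in[t_0,T]$,
\[
u(t,\cdot)=-D_x\Theta(t;t,\cdot)\quad\text{a.s.}
\]
It is \emph{pure} if the signal is trivial.
\end{definition}

For a pure equilibrium, $\Theta$ solves the equilibrium HJB equation, and we recover \cite[Definition 4.1]{MZ}. All equilibria are described by the equation
\begin{equation}\label{mean}
\dot m(t)=-\E\Big[\int_t^Th(s-t)F(s,m(s))\,ds+h(T-t)G(m(T))\,\Big|\,\cG_t\Big].
\end{equation}
A \emph{solution} of \eqref{mean} is a bounded adapted process with Lipschitz paths that satisfies it for a.e.\ $t$. It is \emph{pure} if the signal is trivial.

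\begin{lemma}\label{reduce}
The equilibria from $(t_0,\gamma)$ correspond to the solutions of \eqref{mean} with $m(t_0)=\bar\gamma$. The strategy $u(t,x)$ is the right side of \eqref{mean}, and
\begin{equation}\label{law}
\mu(t)=\gamma*\cN\big(m(t)-\bar\gamma,(t-t_0)I\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be any strategy. The mean $m$ of the resulting curve $\mu$ is bounded. Put
\[
k(\tau,t)=\int_t^Th(s-\tau)F(s,m(s))\,ds+h(T-\tau)G(m(T)),
\]
and let $u^0(t)=-\E[k(t,t)|\cG_t]$ and $v=u-u^0$. Inserting \eqref{sde} in \eqref{cost}, we find that, up to a term independent of $x$,
\[
\Theta(t;t,x)=-u^0(t)\cdot x+\E\Big[\int_t^T\varphi_{t,s}(X^{t,x}(s))\,ds\,\Big|\,\cG_t\Big],
\]
where
\[
\varphi_{t,s}=\tfrac12h(s-t)|v(s,\cdot)|^2+\big(k(t,s)+h(s-t)u^0(s)\big)\cdot v(s,\cdot).
\]
So $v=0$ gives an equilibrium, and then \eqref{mean} and \eqref{law} hold.

Conversely, let $u$ be an equilibrium strategy. We have $|\varphi_{t,s}(x)|\le C(1+|x|)|v(s,x)|$. For a deterministic Lipschitz drift, the Bismut--Elworthy--Li formula \cite{EL} and mollification give
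\[
|D_x\E\varphi(X^{t,x}(s))|\le C(s-t)^{-1/2}\|\varphi(X^{t,x}(s))\|_{L^2},
\]
where $C$ depends only on $T$ and the Lipschitz constant. Using this with the signal frozen, we get
\[
|v(t,x)|\le C\int_t^T(s-t)^{-1/2}\,\E\big[(1+|X^{t,x}(s)|)^2|v(s,X^{t,x}(s))|^2\,\big|\,\cG_t\big]^{1/2}ds.
\]
Fix $(t,x)$, and put $S(s)=1+\max_{[t,s]}|X^{t,x}|$ and $\alpha_j(s)=\|S(s)^jv(s,X^{t,x}(s))\|_{L^2}$. The flow property and Minkowski's inequality give
\[
\alpha_j(s)\le C\int_s^T(r-s)^{-1/2}\alpha_{j+1}(r)\,dr.
\]
The Gaussian moments of $\max|W|$ give $\alpha_j\le(C(1+|x|+\sqrt j))^{j+1}$. Iterating $j$ times,
\[
\|v(t,x)\|_{L^2}\le\frac{(C\sqrt{T-t})^j}{\Gamma(1+j/2)}\big(C(1+|x|+\sqrt j)\big)^{j+1}.
\]
This tends to zero as $j\to\infty$ when $T-t$ is below a constant independent of $x$. Repeating the argument on successive intervals of that length gives $v=0$.
\end{proof}

\begin{remark}\label{planner}
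In a pure equilibrium, replace $u$ on $[t,t+\e)$ by a bounded control $\alpha$. By \eqref{mean}, the cost seen at time $t$ changes by
\[
\tfrac12\E\int_t^{t+\e}|\alpha(s)-\dot m(s)|^2ds+O(\e^2).
\]
If $F=D\Phi$ and $G=D\Psi$, the same expansion holds for the McKean--Vlasov cost in which $f$ and $g$ are replaced by $\Phi(s,\E X(s))$ and $\Psi(\E X(T))$. So for such \emph{potential} interactions, $u$ is also locally optimal along $\mu$ for a planner who uses the strategies $u(t,x)$ of \cite{MZ}. This differs from the planner's equilibrium of \cite{LYZ}, where later strategies react to a change of the law.
\end{remark}

\subsection{The Equation for the Mean}

With a trivial signal and a prescribed terminal value $m(T)=y$, equation \eqref{mean} is a backward Volterra equation with Lipschitz coefficients. It has a unique solution $\phi(\cdot,y)$ on $[0,T]$, and $\phi$ is smooth. Thus the pure equilibria from $(t,\gamma)$ correspond to the roots $y$ of $\phi(t,y)=\bar\gamma$. For a bounded interaction $\phi(t,y)-y$ is bounded, so by Brouwer's theorem there is a pure equilibrium from every initial pair.

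\begin{lemma}\label{invert}
Let $c$ be continuous, $c_T\in\R^d$ and $m\in C^2$. The identity
\[
-\dot m(t)=\int_t^Th(s-t)c(s)\,ds+h(T-t)c_T
\]
holds on $[t_0,T]$ if and only if $\cD m=c$ there and $-\dot m(T)=c_T$. In particular, the pure solutions of \eqref{mean} are the solutions of
\begin{equation}\label{bvp}
\cD m=F(t,m),\qquad-\dot m(T)=G(m(T)).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{kernel} and Fubini's theorem, the right side $k$ of the identity solves
\[
\dot k(t)=-c(t)+\lambda k(t)-\int_t^T\kappa(s-t)k(s)\,ds,\qquad k(T)=c_T.
\]
This problem has only one solution. After an integration by parts, the statement that $-\dot m$ solves it reads $\cD m=c$ and $-\dot m(T)=c_T$.
\end{proof}

The next estimate rests on the convolution bound behind the multipliers of Zames and Falb \cite{ZF}.

\begin{lemma}\label{energy}
Let $c$ and $c_T$ be bounded and random. Suppose that $w(t)=0$ and
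\[
\dot w(s)=-\E\Big[\int_s^Th(r-s)c(r)\,dr+h(T-s)c_T\,\Big|\,\cG_s\Big]\quad\text{for a.e. }s\in[t,T].
\]
Then
\[
\E\Big[\int_t^Tw\cdot c\,ds+w(T)\cdot c_T\,\Big|\,\cG_t\Big]\le-\frac{h(T)}4\,\E\Big[\int_t^T|\dot w|^2ds\,\Big|\,\cG_t\Big].
\]
\end{lemma}

\begin{proof}
Put $Q(s)=\E[\int_s^Tc\,dr+c_T|\cG_s]$ and $\|Q\|^2=\E[\int_t^T|Q|^2ds|\cG_t]$. By Fubini's theorem,
\[
-\dot w(s)=Q(s)+\int_s^Th'(r-s)\,\E[Q(r)|\cG_s]\,dr.
\]
Since $\int_0^T|h'|=1-h(T)$, the inequalities of Jensen and Young bound the norm of the last term by $(1-h(T))\|Q\|$. Hence $\|\dot w\|\le2\|Q\|$. The left side of the claim equals $\E[\int_t^T\dot w\cdot Q\,ds|\cG_t]$, which is at most $-h(T)\|Q\|^2$.
\end{proof}

\section{Markov Equilibrium}\label{sec-markov}

We use one strong notion for the existence results and two weak ones for the counterexamples.

\begin{definition}\label{def-markov}
(1) A \emph{Markov equilibrium} is a choice of a pure equilibrium $(\mu^{t,\gamma},u^{t,\gamma})$ from each initial pair, such that $(t,\gamma)\mapsto\mu^{t,\gamma}(T)$ is Borel and
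\[
\mu^{t,\gamma}|_{[s,T]}=\mu^{s,\,\mu^{t,\gamma}(s)}\qquad\text{for all }t\le s\le T.
\]

(2) A \emph{randomized Markov equilibrium} is a family $(\mathbf P_{t,\gamma})$, where $\mathbf P_{t,\gamma}$ is the law of the curve $\mu$ in some equilibrium from $(t,\gamma)$, with any public signal. We require that under $\mathbf P_{t,\gamma}$, for each $s\ge t$, the conditional law of $\mu|_{[s,T]}$ given $\mu|_{[t,s]}$ is $\mathbf P_{s,\mu(s)}$.

(3) A \emph{law feedback} is a Borel map $\mathbf u:[0,T]\times\R^d\times\mathscr P_2\to\R^d$ such that, from each initial pair, some pure equilibrium satisfies $u(s,\cdot)=\mathbf u(s,\cdot,\mu(s))$ for a.e.\ $s$.
\end{definition}

A Markov equilibrium is a randomized one, and $\mathbf u(t,x,\gamma)=u^{t,\gamma}(t,x)$ is then a law feedback. In (3) we do not ask the dynamics driven by $\mathbf u$ to have a unique solution.

An interaction is \emph{monotone} if $F(t,\cdot)$ and $G$ are monotone maps; this is the Lasry--Lions condition for $f$ and $g$. It is \emph{cooperative} if $\partial_jF_i\le0$ and $\partial_jG_i\le0$ for $i\ne j$, with no condition for $i=j$. It is \emph{potential} if $F(t,\cdot)$ and $G$ are gradients. For $d=1$ every interaction is both cooperative and potential.

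\begin{theorem}\label{main}
Let $h$ be a discount function with kernel $\kappa$. Let $\mathscr C$ be one of the following classes of bounded interactions, in a fixed dimension $d$ as indicated.
\begin{center}\upshape
\begin{tabular}{lll}
class $\mathscr C$ & dimension & condition on $h$\\ \hline
monotone & $d\ge1$ & always satisfied\\
cooperative & $d\ge1$ & $\kappa\ge0$ and $\kappa'\le0$ on $[0,T]$\\
potential & $d\ge2$ & $h$ is exponential\\
all & $d\ge2$ & never satisfied
\end{tabular}
\end{center}
Then the following are equivalent.
\begin{enumerate}
\item[\rm(1)] Every interaction in $\mathscr C$ has a Markov equilibrium.
\item[\rm(2)] Every interaction in $\mathscr C$ has a randomized Markov equilibrium.
\item[\rm(3)] The interactions that have a law feedback are dense in $\mathscr C$.
\item[\rm(4)] The condition on $h$ in the table holds.
\end{enumerate}
\end{theorem}

The proof ends in Section \ref{sec-mfg}. We first test the cooperative condition on familiar discount functions.

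\begin{example}
(1) Let $h(t)=\sum_{j=1}^Nw_je^{-r_jt}$, with $w_j>0$, $\sum w_j=1$ and distinct $r_j\ge0$. Its Laplace transform $\hat h(z)=\sum w_j/(z+r_j)$ has $N-1$ simple negative zeros, and $\hat h'<0$ at each. By \eqref{kernel}, $\hat\kappa(z)=z+\lambda-1/\hat h(z)$. The residues of $\hat\kappa$ are positive, so $\kappa$ is a positive combination of decreasing exponentials. By approximation in $C^2$, the condition $\kappa\ge0$, $\kappa'\le0$ holds for every discount function of the form $\int_0^\infty e^{-rt}\nu(dr)$ with $\nu\ge0$. This includes the hyperbolic functions $(1+\alpha t)^{-\beta}$, $\alpha,\beta>0$.

(2) The function $h(t)=\exp(t^3-3T^2t)$ is log-convex, so it shows decreasing impatience. Here $\kappa(0)=(\log h)''(0)=0$ and $\kappa\not\equiv0$, so the condition fails.
\end{example}

\subsection{Existence of Markov Equilibria}

The cooperative case below uses monotone iteration \cite{Sat} and selects the extremal equilibrium, as is done for time-consistent games in \cite{DFFN,MoZ}. The new point is the maximum principle for $\cD$. The potential case is the classical argument of the calculus of variations; see \cite{BC} for its mean-field form.

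\begin{proposition}\label{exist}
In each of the first three rows of Theorem \ref{main}, {\rm(4)} implies {\rm(1)}.
\end{proposition}

\begin{proof}
By \eqref{law}, it is enough to choose pure solutions $m^{t,x}$ with $m^{t,x}(t)=x$, such that $m^{t,x}(T)$ is Borel in $(t,x)$ and
\begin{equation}\label{flow}
m^{t,x}|_{[s,T]}=m^{s,\,m^{t,x}(s)}\qquad\text{for }t<s<T.
\end{equation}

\emph{Monotone case.} Apply Lemma \ref{energy} to the difference of two solutions from $(t,x)$. The left side is nonnegative, so the solutions coincide. Uniqueness gives \eqref{flow}. The map $(t,x)\mapsto m^{t,x}(T)$ is locally bounded with closed graph, hence continuous.

\emph{Cooperative case.} Choose $L>0$ such that $m\mapsto Lm-F(t,m)$ and $m\mapsto Lm-G(m)$ preserve the order. Let $v$ be a continuous scalar function on $[t,T]$, of class $C^2$ on $[t,s]$ and on $[s,T]$, with $\dot v(s+)\le\dot v(s-)$. We claim that
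\begin{equation}\label{mp}
Lv-\cD v\ge0,\quad v(t)\ge0,\quad\dot v(T)+Lv(T)\ge0\qquad\Longrightarrow\qquad v\ge0.
\end{equation}
Suppose that $v$ has a negative minimum at $r$. The boundary conditions exclude $r=t$ and $r=T$. Hence $\dot v(r+)=0$ and $\ddot v(r+)\ge0$, also when $r=s$. By the condition on $\kappa$, the operator $\cJ$ preserves the order, so $\cJ v(r)\ge\kappa(0)v(r)$. Then $\cD v(r+)\ge0>Lv(r)$, a contradiction.

For a continuous curve $m$ on $[t,T]$, let $\cT m$ be the solution $w$ of
\[
Lw-\cD w=Lm-F(\cdot,m),\qquad w(t)=x,\qquad\dot w(T)+Lw(T)=Lm(T)-G(m(T)).
\]
To see that it exists, solve backward from $w(T)$; the affine map $w(T)\mapsto w(t)$ is injective by \eqref{mp}. The map $\cT$ preserves the order and sends bounded sets of $C^0$ to bounded sets of $C^2$. By \eqref{bvp}, its fixed points are the pure solutions from $(t,x)$.

Let $K$ bound $|F|$ and $|G|$. Let $m^+$ solve \eqref{mean} from $(t,x)$ with every component of $F$ and $G$ replaced by $-K$. Each pure solution, from any initial pair, satisfies $\dot m\le\dot m^+$ where both are defined. Moreover, $\cT m^+\le m^+$ by Lemma \ref{invert} and \eqref{mp}. So the sequence $\cT^jm^+$ decreases, stays above every pure solution from $(t,x)$, and converges to the greatest one. We call it $m^{t,x}$. Each component of $m^{t,x}(T)$ is a maximum over the compact set $\{y:\phi(t,y)=x\}$, so it is upper semicontinuous.

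Write $m=m^{t,x}$, and let $w$ equal $m$ on $[t,s]$ and $m^{s,m(s)}$ on $[s,T]$. Then $m\le w\le m^+$ and $\dot w(s+)\ge\dot w(s-)$. Since $\cJ w\ge\cJ m$, we have $\cD w\ge F(\cdot,w)$ on $[t,s]$, while $w$ satisfies \eqref{bvp} on $[s,T]$. If $w\le\cT^jm^+$, then \eqref{mp} applies to each component of $\cT^{j+1}m^+-w$. By induction $w\le\cT^jm^+$ for all $j$. Thus $w=m$, which is \eqref{flow}.

\emph{Potential case.} Let $h(t)=e^{-\lambda t}$, $F=D\Phi$ and $G=D\Psi$. The potentials are Lipschitz, so the functional
\[
\int_t^Te^{-\lambda r}\big(\tfrac12|\dot m|^2+\Phi(r,m)\big)dr+e^{-\lambda T}\Psi(m(T)),\qquad m(t)=x,
\]
has a minimizer. Every minimizer solves \eqref{bvp}, which is now a second-order ordinary differential equation. Replacing its tail on $[s,T]$ by any minimizer from $(s,m(s))$ gives another minimizer. The two agree on $[t,s]$, hence everywhere. Therefore every selection of minimizers satisfies \eqref{flow}. The one with the lexicographically least terminal value is Borel.
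\end{proof}

\section{Non-existence in the Cooperative and Potential Cases}\label{sec-non}

We begin with two general facts. The first says that the public signal has no effect as long as pure equilibria are unique and non-degenerate.

\begin{lemma}\label{late}
Suppose that $\phi(s,\cdot)$ is a diffeomorphism of $\R^d$ for each $s\in(t_1,T]$. Then every solution of \eqref{mean} that starts no later than $t_1$ satisfies $m(s)=\phi(s,m(T))$ on $[t_1,T]$, a.s.
\end{lemma}

\begin{proof}
Fix $t>t_1$ and define $y(s)$ on $[t,T]$ by $m(s)=\phi(s,y(s))$. This process is adapted, bounded and Lipschitz. Subtracting the equation for $\phi(\cdot,y(s))$ from \eqref{mean}, we find that $-D_y\phi(s,y(s))\dot y(s)$ is the conditional expectation, given $\cG_s$, of
\[
\int_s^Th(r-s)\big[F(r,\phi(r,y(r)))-F(r,\phi(r,y(s)))\big]dr+h(T-s)\big[G(y(T))-G(y(s))\big].
\]
Hence $\E|\dot y(s)|\le C\int_s^T\E|\dot y(r)|\,dr$, and $y$ is constant by Gronwall's inequality. Now let $t\downarrow t_1$.
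\end{proof}

We say that an interaction has a \emph{forced crossing} if there are $t_0<s<T$ and $y_1,y_2\in\R^d$ such that, for $j=1,2$:
\begin{enumerate}
\item[(a)] $y_j$ is the only root of $\phi(t_0,y)=\phi(t_0,y_j)$;
\item[(b)] $D_y\phi(t_0,y_j)$ and $D_y\phi(s,y_j)$ are invertible;
\item[(c)] $\phi(s,y_1)=\phi(s,y_2)$ and $\partial_t\phi(s,y_1)\ne\partial_t\phi(s,y_2)$.
\end{enumerate}

\begin{lemma}\label{cross}
The bounded interactions with a forced crossing form an open set, and none of them has a law feedback.
\end{lemma}

\begin{proof}
The maps $\phi$, $\partial_t\phi$ and $D_y\phi$ depend continuously on the interaction, locally uniformly in $(t,y)$. The bound on $\phi(t,y)-y$ is uniform over nearby interactions. By compactness and the inverse function theorem, (a) and (b) therefore persist when $y_j$, $s$ and the interaction are slightly changed. By (b), condition (c) can then be restored by a small change of $y_2$. This proves openness.

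Suppose that $\mathbf u$ is a law feedback, and put $U(r,m)=\mathbf u(r,0,\cN(m,(r-t_0)I))$. Let $O_j$ be a small neighborhood of $y_j$, and let $y\in O_1\cup O_2$. By (a), there is only one pure equilibrium from the Dirac mass at $\phi(t_0,y)$ at time $t_0$. So
\[
\partial_t\phi(r,y)=U(r,\phi(r,y))\quad\text{for a.e. }r>t_0.
\]
By Fubini's theorem, there are times $r$ arbitrarily near $s$ at which this holds for a.e.\ $y\in O_1\cup O_2$. By (b) and (c), $U(r,\cdot)$ then takes two different values at almost every point of the nonempty open set $\phi(r,O_1)\cap\phi(r,O_2)$. This is impossible.
\end{proof}

\subsection{Construction of a Focus}

Our counterexamples are built on a linear interaction $F=A(t)m$, $G=A_Tm$, with
\begin{equation}\label{linear}
A(t)m=(b(t)\cdot m)\,b(t),\qquad A_Tm=(b_T\cdot m)\,b_T.
\end{equation}
Here $b$ is a smooth curve and $b_T\in\R^d$; both may vanish. Let $Z_1,\dots,Z_d$ be a basis of its pure solutions. By Lemma \ref{energy}, a solution that vanishes at one time vanishes at $T$, hence identically. So the $Z_j(t)$ are independent for each $t$. Define $n(t)$ by $n\cdot Z_1=1$ and $n\cdot Z_j=0$ for $j\ge2$.

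A smooth curve $Y$ on $[0,T]$ is \emph{driven} if
\begin{equation}\label{driven}
\cD Y=AY+\theta n,\qquad-\dot Y(T)=A_TY(T)+\theta_Tn(T)
\end{equation}
for a scalar function $\theta$ and a number $\theta_T$. Its \emph{height} is $z=n\cdot Y$. Driven curves form a vector space. The following assumption expresses a failure of the maximum principle for the height.

\begin{assumption}\label{A}
There is a choice of \eqref{linear} and of the basis such that:

(1) every smooth function on $[0,T]$ is the height of a driven curve;

(2) for some $t_1\in(0,T)$, there is a driven curve with $z\ge0$ on $[0,T]$, $z=0$ near $t_1$, and $\theta(t_1)<0$.
\end{assumption}

\begin{lemma}\label{bounce}
Under Assumption \ref{A}, there are $0<t_0<t_1<t_2<T$ and a driven curve $Y$ such that $Y(t_1)=0$, $z(t)>0$ for $t\ne t_1$, and $\theta=0$ and $\ddot z>0$ on $[t_0,t_2]$.
\end{lemma}

\begin{proof}
Add to the curve in (2) a small positive multiple of a driven curve of height $(t-t_1)^2$. This gives a driven curve $Y^1$ with $z^1(t_1)=0$ and $z^1>0$ elsewhere. On some closed interval $I$ centered at $t_1$ we have $\ddot z^1>0$ and $\theta^1<0$. Let $Y^2$ be a driven curve of height $t-t_1$.

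For small $\delta>0$, take a smooth $0\le\chi\le1$ that equals one on $[t_1-\delta,t_1+\delta]$ and vanishes outside $[t_1-2\delta,t_1+2\delta]$. Let $Y^j_\delta$ solve \eqref{driven} with the same terminal data as $Y^j$ and with $(1-\chi)\theta^j$ in place of $\theta^j$. By Gronwall's inequality, $Y^j_\delta-Y^j=O(\delta)$ in $C^1$. The equation then gives
\[
\ddot z^j_\delta=\ddot z^j-\chi\theta^j|n|^2+O(\delta).
\]
Choose $c=O(\delta)$ so that the height $z$ of $Y=Y^1_\delta+cY^2_\delta$ has $\dot z(t_1)=0$. Since $\theta^1<0$ on $I$, we have $\ddot z\ge\ddot z^1-O(\delta)>0$ there. Also $z=z^1+O(\delta)$ on $[0,T]$. So for small $\delta$, the point $t_1$ is the only minimum point of $z$.

Finally, subtract from $Y$ the combination of the $Z_j$ that equals $Y(t_1)$ at $t_1$. This keeps $\theta$ and shifts $z$ by a constant. Take $t_0=t_1-\delta$ and $t_2=t_1+\delta$.
\end{proof}

\begin{proposition}\label{focus}
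Under Assumption \ref{A}, there is a bounded potential interaction with no randomized Markov equilibrium, and there is one with a forced crossing.
\end{proposition}

\begin{proof}
\emph{Step 1. An interaction with explicit solutions.} Take $Y$ from Lemma \ref{bounce}, and let $\e\ge0$ be less than the minimum of $z$ outside $(t_0,t_2)$. When $z(t)>\e$, the map
\begin{equation}\label{scalar}
\xi\mapsto a(\xi)+(z(t)-\e)\psi(\xi)
\end{equation}
is a diffeomorphism of $\R$. Denote its inverse by $\Xi(t,\cdot)$, and define
\begin{equation}\label{FG}
\begin{aligned}
F(t,m)&=A(t)m+\theta(t)\,\psi\big(\Xi(t,n(t)\cdot m)\big)\,n(t),\\
G(m)&=A_Tm+\theta_T\,\psi\big(\Xi(T,n(T)\cdot m)\big)\,n(T).
\end{aligned}
\end{equation}
The second term of $F$ is taken to be zero on $[t_0,t_2]$, where $\theta$ vanishes. This is a potential interaction, and its nonlinear terms are bounded. Consider the curves
\begin{equation}\label{family}
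m^{\xi,\eta}=a(\xi)Z_1+\psi(\xi)(Y-\e Z_1)+\sum_{j\ge2}\eta_jZ_j,\qquad(\xi,\eta)\in\R\times\R^{d-1}.
\end{equation}
The quantity $n\cdot m^{\xi,\eta}$ is given by \eqref{scalar}, so these curves solve \eqref{bvp}. In the basis $Z_j(t)$ the map $(\xi,\eta)\mapsto m^{\xi,\eta}(t)$ is triangular, and it is a diffeomorphism when $z(t)>\e$. Taking $t=T$, we see that \eqref{family} lists all pure solutions.

\emph{Step 2. All solutions focus when $\e=0$.} Let $|\sigma|\le1$, and let $m$ be any solution of \eqref{mean} with $m(t_0)=\sigma Y(t_0)$. Define the random pair $(\xi,\eta)$ by $m(T)=m^{\xi,\eta}(T)$. We claim that
\begin{equation}\label{claim}
m(t_1)=0\quad\text{a.s.},\qquad\E\psi(\xi)=\sigma.
\end{equation}

By Lemma \ref{late}, $m=m^{\xi,\eta}$ on $[t_1,T]$. Since $\theta=0$ on $[t_0,t_1]$, the nonlinear terms in \eqref{FG} agree along $m$ and $m^{\xi,\eta}$ on all of $[t_0,T]$. So for fixed $t$, the curve $s\mapsto\E[m(s)-m^{\xi,\eta}(s)|\cG_t]$ solves the pure linear equation on $[t,T]$, with terminal value zero. Therefore
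\begin{equation}\label{project}
\E[m(s)|\cG_t]=\E[m^{\xi,\eta}(s)|\cG_t],\qquad t_0\le t\le s\le T.
\end{equation}

Put $M(t)=\E[\psi(\xi)|\cG_t]$. By \eqref{project}, the process $n(t)\cdot m(t)-\int_{t_0}^t\dot zM\,ds$ is a martingale. Its paths are Lipschitz, so it is constant. Since $n\cdot m$ equals $\sigma z(t_0)$ at $t_0$ and $a(\xi)$ at $t_1$, and $z(t_1)=0$, we get
\[
a(\xi)=\int_{t_0}^{t_1}\dot z(t)\,(M(t)-\sigma)\,dt.
\]
The product $a(\xi)(\psi(\xi)-\sigma)$ is nonnegative, because $|\sigma|\le1$. Hence
\[
0\le\E\big[a(\xi)(\psi(\xi)-\sigma)\big]=\int_{t_0}^{t_1}\dot z(t)\,\E(M(t)-\sigma)^2dt.
\]
But $\dot z<0$ on $[t_0,t_1)$. So $M=\sigma$ on this interval, and $a(\xi)=0$. Now \eqref{project} with $s=t<t_1$ reads
\[
m(t)=\sigma Y(t)+\sum_{j\ge2}\E[\eta_j|\cG_t]\,Z_j(t).
\]
The martingales in this sum therefore have Lipschitz versions and vanish at $t_0$, so they vanish on $[t_0,t_1)$. Letting $t\uparrow t_1$ proves \eqref{claim}.

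By \eqref{law}, every equilibrium from $(t_0,\delta_{\sigma Y(t_0)})$ reaches the same law $\rho_*=\cN(0,(t_1-t_0)I)$ at time $t_1$. In a randomized Markov equilibrium, the law of $m(T)$ would be determined by $\mathbf P_{t_1,\rho_*}$, and so would not depend on $\sigma$. This contradicts $\E\psi(\xi)=\sigma$.

\emph{Step 3. A forced crossing when $\e>0$.} Choose $s\in(t_0,t_1)$ with $z(s)<\e$. At time $s$ the function \eqref{scalar} is strictly decreasing on $[-1,1]$ and tends to $\pm\infty$ at $\pm\infty$. By Sard's theorem it has a regular value with two preimages $\xi_1\ne\xi_2$. Choose $\eta^1$ and $\eta^2$ so that the two curves \eqref{family} meet at time $s$.

Conditions (a) and (b) hold because $z(t_0)>\e$ and the value is regular. If $\psi(\xi_1)=\psi(\xi_2)$, then also $a(\xi_1)=a(\xi_2)$, and so $\xi_1=\xi_2$. Hence $\frac d{dt}(n\cdot m)=\dot z\,\psi(\xi_j)$ differs for the two curves at time $s$. This gives (c).

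\emph{Step 4. Truncation.} In \eqref{FG}, replace $A(t)m$ by $R\psi(b(t)\cdot m/R)\,b(t)$, and treat $A_Tm$ in the same way. The new terms are bounded monotone gradients, with Lipschitz constants independent of $R$. We show that for large $R$, all solutions of the truncated problem that start in a given bounded set stay in a ball independent of $R$. They then solve the original problem. The curves used in Step 3, and those near them, also solve the truncated problem for large $R$. So Steps 2 and 3 remain valid.

Let $m$ be a solution of the truncated problem. Fix $t$, and let $\hat m$ be the pure solution for \eqref{linear} with $\hat m(t)=m(t)$. There is a constant $\Lambda$ such that $|b\cdot\hat m|$, $|b_T\cdot\hat m(T)|$ and $|\dot{\hat m}|$ are at most $\Lambda|m(t)|$. On the event $\{\Lambda|m(t)|\le R\}\in\cG_t$, the truncation is inactive along $\hat m$.

On this event apply Lemma \ref{energy} to $w=m-\hat m$. The truncated terms are monotone and the other terms are bounded, so
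\[
\E\Big[\int_t^T|\dot w|^2ds\,\Big|\,\cG_t\Big]\le C\,\E\big[\max|w|\,\big|\,\cG_t\big]\le C\sqrt T\,\E\Big[\int_t^T|\dot w|^2ds\,\Big|\,\cG_t\Big]^{1/2}.
\]
Here and below $C$ is independent of $R$. Thus $\E[\max|w|\,|\,\cG_t]\le C$, and \eqref{mean} gives $|\dot m(t)-\dot{\hat m}(t)|\le C$. We have shown that $|\dot m|\le\Lambda|m|+C$ a.e.\ on $\{\Lambda|m|\le R\}$. Gronwall's inequality gives the required ball.
\end{proof}

\subsection{Verification of Assumption \ref{A}}

\begin{lemma}\label{dim1}
If the condition ``$\kappa\ge0$ and $\kappa'\le0$'' fails, then Assumption \ref{A} holds with $d=1$.
\end{lemma}

\begin{proof}
Take $b=b_T=0$ and $Z_1=1$. Every smooth function $z$ is driven, with $\theta=\cD z$. If $z$ vanishes near $t_1$, then
\[
\theta(t_1)=\kappa(T-t_1)z(T)-\int_{t_1}^T\kappa'(s-t_1)z(s)\,ds.
\]
If $\kappa'(r)>0$ for some $r\in(0,T)$, take $t_1\in(0,T-r)$ and a narrow bump $z\ge0$ at $t_1+r$. If $\kappa(r)<0$ for some $r\in(0,T)$, take $t_1=T-r$ and $0\le z\le1$, with $z(T)=1$ and with small support near $T$. In both cases $\theta(t_1)<0$.
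\end{proof}

For the remaining discount functions, which include the hyperbolic ones, we use a convex potential to turn the direction $n$ by half a revolution. This reverses the sign of the memory term $\cJ$.

\begin{lemma}\label{dim2}
If $\kappa(0)>0$, then Assumption \ref{A} holds with $d=2$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and keep the dot for the real inner product. For large $\beta$ let
\[
\zeta(t)=e^{(2+i)\beta(T-t)}.
\]
Since $|\zeta|$ decreases, $|\cJ\zeta|\le C|\zeta|$ with $C$ independent of $\beta$. So $\zeta\cdot\cD\zeta\ge(3\beta^2-C)|\zeta|^2>0$, and we can set
\[
b=\frac{\cD\zeta}{\sqrt{\zeta\cdot\cD\zeta}},\qquad b_T=\frac{-\dot\zeta(T)}{\sqrt{2\beta}}.
\]
Then $A\zeta=\cD\zeta$ and $A_T\zeta(T)=-\dot\zeta(T)$. Take $Z_2=\zeta$, and let $Z_1$ be the solution with $Z_1(T)=i$. The function $Z_1\cdot i\zeta$ never vanishes and equals one at $T$. Hence $n$ is a positive multiple of $i\zeta$.

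Write a curve as $Y=(p+iq)\zeta$ with $p$ and $q$ real. Its height is a fixed positive smooth multiple of $q$. Put
\[
\omega=\zeta\cdot\dot Y-Y\cdot\dot\zeta=|\zeta|^2(\dot p+2\beta q).
\]
The curve is driven exactly when $\cD Y-AY$ and $\dot Y(T)+A_TY(T)$ are orthogonal to $\zeta$. As $A$ and $A_T$ are symmetric, this is the system
\begin{equation}\label{wronski}
\dot p=|\zeta|^{-2}\omega-2\beta q,\qquad\dot\omega=\lambda\omega+Y\cdot\cJ\zeta-\zeta\cdot\cJ Y,\qquad\omega(T)=0.
\end{equation}
For any smooth $q$, this linear Volterra system has a smooth solution with $p(T)=0$. This proves part (1).

For part (2), let $t_1=T-\pi/\beta$. Choose $0\le q\le1$ with $q(T)=1$ and with support in $[T-\beta^{-2},T]$. On $[t_1,T]$ we have $1\le|\zeta|\le e^{2\pi}$. With maxima over this interval, \eqref{wronski} gives
\[
\max|\omega|\le\frac C\beta\big(\max|\omega|+\max|p|+1\big),\qquad\max|p|\le\frac C\beta\big(\max|\omega|+1\big).
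\]
So $p$ and $\omega$ are $O(\beta^{-1})$ there, and $\int_{t_1}^T|Y|\,dt=O(\beta^{-2})$. Since $Y(T)=i$, it follows that $\cJ Y=i\kappa(0)+O(\beta^{-1})$ on $[t_1,T]$. Integrating the equation for $\omega$,
\[
\omega(t_1)=\frac{\kappa(0)}\beta\int_0^\pi e^{2r}\sin r\,dr+O(\beta^{-2})>0.
\]
Near $t_1$ we have $Y=p\zeta$, so
\[
\theta n=\cD Y-p\,\cD\zeta=(\ddot p-\lambda\dot p)\zeta+2\dot p\,\dot\zeta+\cJ Y-p\,\cJ\zeta.
\]
Take the inner product with $i\zeta$ at $t_1$, where $\zeta(t_1)=-e^{2\pi}$. We obtain
\[
\theta(t_1)\,(n\cdot i\zeta)(t_1)=-2\beta\omega(t_1)-e^{2\pi}\kappa(0)+O(\beta^{-1}).
\]
This is negative for large $\beta$.
\end{proof}

\section{Mean-field Game}\label{sec-mfg}

Our last example has no running interaction. It works for every discount function, so it includes the time-consistent game $h\equiv1$.

\begin{proposition}\label{vortex}
Let $d=2$, and let $h$ be any discount function. There is a bounded interaction $(0,G)$ that has exactly one pure equilibrium from each $(t,\gamma)$ with $t\ne T/2$, but no randomized Markov equilibrium. There is also a bounded interaction $(0,G)$ with a forced crossing.
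\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and write $^*$ for complex conjugation. Put $t_1=T/2$ and
\[
\ell(t)=\int_{t_1}^th(T-s)\,ds,\qquad B(\xi)=\psi(|\xi|)\frac\xi{|\xi|},
\]
with $B(0)=0$. For small $\e\ge0$ consider the curves
\[
m^\xi(t)=i\big(\xi-B(\xi)\big)+\ell(t)B(\xi)+\e B(\xi)^*,\qquad\xi\in\mathbb C.
\]
Let first $\e=0$ and $t\ne t_1$. The map $\xi\mapsto m^\xi(t)$ commutes with rotations and equals $\ell(t)\xi$ on the unit disc. It sends the circle of radius $r$ to the circle of radius $(a(r)^2+\ell(t)^2\psi(r)^2)^{1/2}$, and this radius has positive derivative in $r$. So the map is a diffeomorphism. Its derivative tends to a rotation at infinity, so its inverse is Lipschitz. Hence at $t=0$ and $t=T$ it is still a diffeomorphism with Lipschitz inverse for small $\e>0$.

Define $G$ by $G(m^\xi(T))=-B(\xi)$. Then $(0,G)$ is a bounded interaction, and its pure solutions are the curves $m^\xi$. For $\e=0$ this gives the stated uniqueness.

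Keep $\e=0$. Put $\ell_0=-\ell(0)$, and let $m$ be any solution with $m(0)=x_0$, where $|x_0|<\ell_0$. Define $\xi$ by $m(T)=m^\xi(T)$, and put $M(t)=\E[B(\xi)|\cG_t]$ and $v=\E B(\xi)$. By Lemma \ref{late} and \eqref{mean},
\[
m(t_1)=i\big(\xi-B(\xi)\big)=x_0+\int_0^{t_1}\dot\ell\,M\,dt.
\]
In particular $\E m(t_1)=x_0+\ell_0v$. Multiplying by $B(\xi)^*$ and taking expectations,
\[
i\,\E\big[a(|\xi|)\psi(|\xi|)\big]=x_0v^*+\int_0^{t_1}\dot\ell\;\E|M|^2dt.
\]
The real part gives $\ell_0|v|^2\le|x_0||v|$, so $|v|<1$. Since $a(|\xi|)\psi(|\xi|)\ge a(|\xi|)=|m(t_1)|$, the imaginary part gives
\[
\E|m(t_1)|\le\operatorname{Im}(x_0v^*)=\operatorname{Im}\big(\E m(t_1)\,v^*\big)\le|v|\,\E|m(t_1)|.
\]
Therefore $m(t_1)=0$ a.s., and $\E G(m(T))=-v=x_0/\ell_0$. So all equilibria from the pairs $(0,\delta_{x_0})$ reach $\cN(0,t_1I)$ at time $t_1$, while the law of $m(T)$ determines $x_0$. No randomized Markov equilibrium exists.

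Now let $\e>0$. The map $\xi\mapsto m^\xi(t_1)$ is a bounded perturbation of $i\xi$, so it has degree one. On the unit disc it equals $\e\xi^*$ and reverses orientation. Hence a regular value of modulus less than $\e$ has two preimages $\xi_1\ne\xi_2$. If the two velocities at $t_1$ were equal, then $B(\xi_1)=B(\xi_2)$, and equality of the positions would give $\xi_1=\xi_2$. So we have a forced crossing, with $t_0=0$ and $s=t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{exist} shows that (4) implies (1), and (1) implies both (2) and (3).

Suppose that (4) fails. By Lemma \ref{cross}, it suffices to find in $\mathscr C$ an interaction with no randomized Markov equilibrium, and one with a forced crossing. An example extends to higher dimensions within its class: add coordinates that do not enter $F$ and $G$, and let the new components of $F$ and $G$ be zero.

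In the cooperative case, use Lemma \ref{dim1} and Proposition \ref{focus}. In the potential case $\kappa\not\equiv0$. Either Lemma \ref{dim1} applies, or $\kappa$ is nonnegative and non-increasing, in which case $\kappa(0)>0$ and Lemma \ref{dim2} applies. We conclude by Proposition \ref{focus} again. For the last row, use Proposition \ref{vortex}.
\end{proof}

For $h\equiv1$ and $F=0$, pure equilibria are the solutions of the classical system
\begin{equation}\label{mfg}
\begin{cases}
\partial_sw+\frac12\Delta w-\frac12|Dw|^2=0,&w(T,x)=x\cdot G(\bar\mu(T)),\\
\partial_s\mu-\frac12\Delta\mu-\operatorname{div}(\mu\,Dw)=0,&\mu(t)=\gamma,
\end{cases}
\end{equation}
for which $u=-Dw$ is a strategy. A function $V(s,x,\rho)$ is a \emph{decoupling field} if, from each $(t,\gamma)$, some such solution satisfies $w(s,\cdot)=V(s,\cdot,\mu(s))$ for all $s\in[t,T]$. This is the property that links the master equation to the game. No regularity of $V$ in $(s,\rho)$ is assumed.

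\begin{corollary}
For each $T>0$ and $d\ge2$, there is a smooth $G$, bounded with all its derivatives, such that \eqref{mfg} has a solution from every initial pair but has no decoupling field.
\end{corollary}

\begin{proof}
Take the first example of Proposition \ref{vortex}, extended to $\R^d$. For $x_0$ in the plane with $|x_0|<\ell_0$, the only solution from $(0,\delta_{x_0})$ has $\mu(t_1)=\cN(0,t_1I)$ and $Dw(t_1,\cdot)=x_0/\ell_0$. So $w(t_1,\cdot)$ is not a function of $\mu(t_1)$.
\end{proof}

\section{Concluding Remarks}\label{sec-end}

Along one equilibrium, the dependence of a strategy on the law can be absorbed in the time variable. Theorem \ref{main} shows that this step cannot always be reversed, and gives, for interactions through the mean, the exact conditions on $h$ under which it can. The counterexamples also rule out a general existence theorem in any larger class of models that contains them.

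The results have limits. The existence statements use the linearity of the costs in the individual state. The open sets in Lemma \ref{cross} are open among interactions through the mean, and we do not claim that they survive general perturbations of $f$ and $g$. With public randomization, our examples violate the Markov property at one prescribed time, and we do not know whether a version for almost every time can always be achieved. We also do not know which equilibrium the $N$-player games select in the cooperative case under hyperbolic discounting.

\end{document}
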